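# Risk-Sensitive Individualized Treatment Rules Are Generically Dominated

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-sensitive individualized treatment rule (ITR) gives each patient the treatment whose conditional outcome distribution scores best under a criterion such as a quantile, conditional value-at-risk (CVaR), or cumulative prospect theory (CPT). We ask whether another rule can beat the oracle rule at every quantile of the population outcome. With two or more continuous covariates, we show that this happens on an open dense set of the models in which the oracle uses both treatments. This holds for every smooth monotone criterion other than expected utility, and it fails with one covariate. The best uniform population gain available at conditional regret $\varepsilon$ is asymptotically $\sqrt{2\mathcal E\varepsilon}$, where $\mathcal E$ is an explicit functional of the decision boundary. A corrected plug-in rule attains this frontier and, when $\mathcal E>0$, stochastically dominates the oracle with probability tending to one. We also determine the worst-case population loss of an arbitrary criterion. It equals the criterion's distance from exponential utility, and for every quantile it is exactly half the range of individual uncertainty.

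## 1 Introduction

Risk-sensitive treatment learning has two kinds of target. A *marginal* target applies a criterion to the outcome distribution of the whole treated population [1–3]. A *conditional* target applies it separately to each patient [4–6]. Conditional targets give closed-form rules in which one patient's treatment does not depend on other patients [5]. Fang, Chen, and Liu [6] build a distribution-first framework for them. They estimate the conditional outcome distributions once, plug these into any criterion, and bound the regret against the conditional oracle.

The main tables of [6], however, compare rules through quantiles, CVaR, and CPT of the *population* outcome. It is known that conditional and marginal optima can differ [5]. One might still expect the conditional oracle to be a sensible compromise, giving up something in one part of the population distribution to gain in another. In the main simulations of [6] the arms differ by a location shift, so the oracle is best for every monotone criterion and the issue cannot appear.

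**Problem description.** We ask: *when every patient receives the treatment that is best under a risk-sensitive criterion, can the population be worse off at every quantile than under another rule?* If so, we want to know how common this is, how large the loss can be, and whether a better rule can be learned.

**Related work and our method.** Decision theory has long known that choices violating expected utility can combine into a dominated lottery [7, 8]. The closest qualitative result is due to Border [9], who characterizes the absence of such combinations by expected-utility rationalizability. These results do not say whether domination is typical in a smooth regression model, and they give neither its size nor a learning procedure.

The closest quantitative work concerns sums of independent risks. Rabin and Weizsäcker [10] show that separate choices made without constant absolute risk aversion can be jointly dominated, and they bound the cost from below. Pomatto, Strack, and Tamuz [11] show that independent noise can create dominance. Mu, Pomatto, Strack, and Tamuz [12] show that bounded noise suffices when one lottery beats another under all exponential utilities and their limits. We extend that statement to families of lotteries in which a different pair may serve each utility, which yields matching upper and lower bounds. The algebraic step is a univariate positivity lemma of the kind developed by Pólya [13] and by Einsiedler, Mouat, and Tuncel [14]. We include its proof.

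Three other ideas are borrowed. Derivatives of criteria are Machina's local utilities [15]. First-order aggregate effects of second-order individual losses appear in Akerlof and Yellen [16]. Our Gaussian analysis starts from Chipman's observation that expected utilities of normal laws solve the heat equation [17].

**Contributions.** (1) We prove that domination of the oracle is generic exactly when there are at least two covariates and the criterion is not of expected-utility type. (2) We find the sharp local tradeoff between conditional regret and population gain, and attain it from data using only the first-stage guarantees of [6]. (3) We give an exact worst-case formula for every criterion, together with explicit results for Gaussian outcomes.

## 2 Population Dominance and Distribution-First Learning

The data are i.i.d. triples $(X_i,A_i,Y_i)$ with treatments $a\in\{-,+\}$, and larger outcomes are better. Let $F_a(\cdot\mid x)$ be the conditional CDF of the potential outcome $Y(a)$. A rule $\pi(x)\in[0,1]$ is the probability of assigning $+$. For a criterion $\mathcal T$, define the contrast, the oracle, and the regret by

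$$
\Delta(x)=\mathcal T\{F_+(\cdot\mid x)\}-\mathcal T\{F_-(\cdot\mid x)\},\qquad
\pi_{\mathcal T}=\mathbf 1\{\Delta>0\},\qquad
\mathcal R(\pi)=\mathbb E[(\pi_{\mathcal T}-\pi)(X)\Delta(X)].
$$

The population outcome under $\pi$ has CDF

$$
F^\pi(y)=\mathbb E\big[\pi(X)F_+(y\mid X)+\{1-\pi(X)\}F_-(y\mid X)\big].
$$

We say that $\pi$ **dominates** the oracle if $F^\pi(y)<F^{\pi_{\mathcal T}}(y)$ at every interior point $y$ of the outcome range.

**Assumption 1 (Smooth model).** $X$ has a continuous positive density $f_X$ on $\mathcal X=[0,1]^p$. Outcomes lie in $[0,1]$. Their conditional densities are positive and $C^r$ on $\mathcal X\times[0,1]$, for a fixed integer $r\ge1$.

With $f_X$ fixed, let $\mathcal M$ be the set of such pairs of conditional densities, with the $C^r$ topology. Put $h(y)=y(1-y)$ and define the *benefit curve*

$$
b_x(y)=\frac{F_-(y\mid x)-F_+(y\mid x)}{h(y)}.
$$

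It extends continuously to $\mathcal X\times[0,1]$. Write $\langle b_x,\nu\rangle=\int b_x\,d\nu$. The *uniform gain* of a rule is

$$
\Gamma(\pi)=\inf_{0<y<1}\frac{F^{\pi_{\mathcal T}}(y)-F^\pi(y)}{h(y)}
=\min_{0\le y\le1}\mathbb E[(\pi-\pi_{\mathcal T})(X)\,b_X(y)].
$$

A rule with positive uniform gain dominates the oracle.

### 2.1 Treatment criteria

Let $\mathcal D$ be the set of CDFs on $[0,1]$ with a continuous positive density, with the $C^1$ topology. Let $\mathcal D_d$ consist of those whose density is a polynomial of degree at most $d$.

**Assumption 2 (Smooth monotone criterion).** $\mathcal T$ is real analytic on each $\mathcal D_d$ and continuously Fréchet differentiable on $\mathcal D$. For each $F\in\mathcal D$ there is a nonzero nonnegative measure $m_F$ on $(0,1)$ such that

$$
\mathcal T'(F)\varphi=-\int\varphi\,dm_F
\qquad\text{for all }\varphi\in C^1[0,1]\text{ with }\varphi(0)=\varphi(1)=0.
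$$

Integrating along a segment shows that $F<G$ on $(0,1)$ implies $\mathcal T(F)>\mathcal T(G)$. A dominating rule therefore improves the population value of every such criterion, including $\mathcal T$ itself.

We say that $\mathcal T$ is of **expected-utility type** if all the measures $m_F$ are proportional. The mean is of this type. Appendix A.1 shows that the following criteria satisfy Assumption 2 and are not of this type.

**Quantile.** $\mathcal T(F)=F^{-1}(\tau)=\inf\{y:F(y)\ge\tau\}$, with $0<\tau<1$.

**CVaR.** $\mathcal T(F)=\alpha^{-1}\int_0^\alpha F^{-1}(s)\,ds$, with $0<\alpha<1$.

**CPT.** For a reference point $r_0\in(0,1)$ and a continuous strictly increasing value function $u_0$,

$$
\mathcal T(F)=\int_{r_0}^1 w_{\gamma_+}(1-F)\,du_0-\int_0^{r_0}w_{\gamma_-}(F)\,du_0,
\qquad w_\gamma(s)=\frac{s^\gamma}{\{s^\gamma+(1-s)^\gamma\}^{1/\gamma}}.
$$

We take $\gamma_\pm\in[1/2,1)$, which covers the standard values $0.61$ and $0.69$ [18].

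### 2.2 A corrected plug-in rule

Algorithm 1 adds a small multiple of an expected utility to the criterion. It chooses the increasing utility that comes closest to indifference on the patients for whom $\mathcal T$ is nearly indifferent. This takes one convex quadratic program and no refitting.

> **Algorithm 1: Corrected distribution-first rule**
>
> **Input:** data, a criterion $\mathcal T$, a conditional distribution learner, and $t\in(0,1)$.
>
> 1. Fit $\widehat F_a(\cdot\mid x)$ and form the plug-in versions $\widehat\Delta$ and $\widehat b_x$.
> 2. Let $J=\lceil1/t\rceil$ and $\mathcal G=\{1/J,\dots,(J-1)/J\}$. Among probability measures on $\mathcal G$, choose $\widehat\nu$ to minimize $\sum_i\mathbf 1\{|\widehat\Delta(X_i)|\le t\}\langle\widehat b_{X_i},\nu\rangle^2$.
> 3. Set $\widehat u(y)=\sum_{z\in\mathcal G,\,z<y}\widehat\nu(\{z\})/h(z)$.
> 4. Return the rule $\widehat\pi$ that maximizes $\mathcal T\{\widehat F_a(\cdot\mid x)\}+t\int\widehat u\,d\widehat F_a(\cdot\mid x)$ over $a$, with ties assigned to $-$.

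## 3 Theoretical Properties

We first measure the gain available near the oracle, then show that it is generically positive and learnable, and finally turn to the worst case. Proofs are in Appendix A.2.

**Assumption 3 (Regular boundary).** $\Delta$ takes both signs. Zero is a regular value of $\Delta$ and of its restriction to each $(p-1)$-dimensional face of $\mathcal X$.

This implies the margin condition of [6] with exponent one. Let $\mathcal B$ be the set of interior zeros of $\Delta$. Let $\omega$ be surface measure on $\mathcal B$ weighted by $f_X/\|\nabla\Delta\|$. Define the *boundary energy*

$$
\mathcal E=\min_\nu\int_{\mathcal B}\langle b_x,\nu\rangle^2\,\omega(dx),
\tag{1}
$$

where $\nu$ ranges over the weakly compact set of probability measures on $[0,1]$.

**Theorem 1 (Square-root law).** *Under Assumptions 1–3, as $\varepsilon\downarrow0$,*

$$
\sup\{\Gamma(\pi):\mathcal R(\pi)\le\varepsilon\}=\sqrt{2\mathcal E\varepsilon}+o(\sqrt\varepsilon).
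$$

When $\mathcal E>0$, the oracle is dominated, and the population gain is of larger order than the conditional regret paid for it. The next result shows when to expect this. Let $\mathcal M^\pm\subset\mathcal M$ be the open set of models in which $\Delta$ takes both signs.

**Theorem 2 (Generic domination).** *Let $\mathcal T$ satisfy Assumption 2.*

*(a) If $\mathcal T$ is of expected-utility type, the oracle is undominated in every model in $\mathcal M$.*

*(b) If $\mathcal T$ is not of expected-utility type and $p\ge2$, the models satisfying Assumption 3 and $\mathcal E>0$ form an open dense subset of $\mathcal M^\pm$.*

*(c) If $p=1$, the oracle is undominated on a nonempty open subset of $\mathcal M^\pm$.*

With one covariate, a regular boundary is finite, and a single utility may explain all of its ties. With two covariates there is a continuum of ties, and generically no utility explains them all.

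For learning, let $\delta_n=\sup_{a,x,y}|\widehat F_a(y\mid x)-F_a(y\mid x)|$ and $e_n=\sup_x|\widehat\Delta(x)-\Delta(x)|$.

**Theorem 3 (Learning to dominate the oracle).** *Under Assumptions 1–3, run Algorithm 1 with deterministic $t=t_n\to0$ such that $nt_n\to\infty$ and $\delta_n+e_n=o_{\mathbb P}(t_n)$. Then, in probability,*

$$
\Gamma(\widehat\pi)/t_n\to\mathcal E,\qquad \mathcal R(\widehat\pi)/t_n^2\to\mathcal E/2.
$$

*If $\mathcal E>0$, then $\widehat\pi$ attains the frontier of Theorem 1 and dominates the oracle with probability tending to one.*

For example, assume consistency, unconfoundedness, and positivity. The kernel estimator analyzed in [6, Appendix A.3] then has $\delta_n=O_{\mathbb P}(r_n)$, where $r_n=(\log n/n)^{1/(p+2)}$. The stability bounds in [6, Appendix A.1] give $e_n=O_{\mathbb P}(r_n^\rho)$, with $\rho=1$ for quantiles and CVaR and $\rho=\min(\gamma_+,\gamma_-)$ for CPT. Take $t_n=\ell_nr_n^\rho$, with $\ell_n\to\infty$ arbitrarily slowly. The regret is then $O_{\mathbb P}(\ell_n^2r_n^{2\rho})$. Domination thus costs only an arbitrarily slowly growing factor over the bound of [6] for the uncorrected rule.

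For the worst case we drop Assumptions 1–3. Let $\mathcal T$ be *any* nonconstant real functional of laws on $[0,1]$. Consider all models, on arbitrary covariate spaces, of the form

$$
Y(a)=Z(X)+U(a),\qquad Z\text{ bounded},\qquad U(a)\in[0,1].
\tag{2}
$$

The criterion is applied to the conditional law of $U(a)$, and we require $\Delta(X)\ne0$ almost surely. Individual uncertainty thus has unit range, while the baseline $Z$ may have any finite range. For quantiles and CVaR, applying the criterion to $U(a)$ or to $Y(a)$ gives the same rule. For CPT, this setup uses the patient-specific reference point $Z(x)+r_0$, as [6] allows.

Let $H(\mathcal T)$ be the supremum of all $c\ge0$ such that, in some such model, some rule satisfies

$$
F^\pi(y+c)\le F^{\pi_{\mathcal T}}(y)\qquad\text{for all }y.
\tag{3}
$$

This says that every population quantile improves by at least $c$. Let $K_\lambda(F)=\lambda^{-1}\log\int e^{\lambda y}dF(y)$ be the certainty equivalent of exponential utility. Extend it continuously by the mean at $\lambda=0$ and by the endpoints of the support at $\lambda=\pm\infty$.

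**Theorem 4 (Exact worst-case loss).** *For every such criterion,*

$$
H(\mathcal T)=\min_{\lambda\in[-\infty,\infty]}\ \sup_{\mathcal T(F)>\mathcal T(G)}\{K_\lambda(G)-K_\lambda(F)\}_+ .
$$

*For the $\tau$-quantile, $H(\mathcal T)=1/2$ for every $\tau\in(0,1)$.*

The inner supremum is the largest amount by which an exponential utility can disagree with a strict preference of $\mathcal T$. The worst-case loss equals this disagreement for the closest exponential utility.

## 4 Examples

### 4.1 Two elementary examples

**Two patient groups.** In the model below, both groups strictly prefer $+$ under $\mathrm{CVaR}_{0.25}$ and under the $0.25$-quantile.

| Group | Arm | Outcome (probability) | $\mathrm{CVaR}_{0.25}$ | $0.25$-quantile |
|---|---|---|---|---|
| 1 (80%) | $+$ | 0 (1/16), 72 (15/16) | **54** | **72** |
| 1 (80%) | $-$ | 52 (1/4), 97 (3/4) | 52 | 52 |
| 2 (20%) | $+$ | 27 (1) | **27** | **27** |
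| 2 (20%) | $-$ | 25 (1/4), 97 (3/4) | 25 | 25 |

The oracle produces population outcomes $0,27,72$ with probabilities $0.05,0.20,0.75$. Giving everyone the rejected treatment produces $25,52,97$ with the same probabilities. Every quantile rises by 25.

**Two continuous covariates.** Let $X$ be uniform on $[0,1]^2$, with

$$
F_-(y\mid x)=y+(x_2-\tfrac12)h(y),\qquad F_+(y\mid x)=F_-(y\mid x)-\tfrac14h(y)(y-x_1).
$$

Let $q(x_2)$ be the $\tau$-quantile of $F_-(\cdot\mid x)$. The quantile oracle is $\mathbf 1\{x_1<q(x_2)\}$. Direct integration shows that the rule $\pi=\mathbf 1\{x_1<\mathbb Eq(X_2)\}$ satisfies

$$
F^{\pi_{\mathcal T}}(y)-F^\pi(y)=\tfrac18h(y)\operatorname{Var}\{q(X_2)\}>0,\qquad 0<y<1.
$$

### 4.2 Gaussian outcomes

For normal outcomes, domination can be checked by differentiation. Let the covariate be $X=(Z,\mu,\sigma)$, with

$$
Y(-)\mid X\sim N(Z,1),\qquad Y(+)\mid X\sim N(\mu,\sigma^2).
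$$

Suppose that on normal laws $\mathcal T$ is a $C^\infty$ function of $(\mu,v)$, where $v=\sigma^2/2$, and that $\mathcal T_\mu>0$. Subscripts here denote partial derivatives. Define

$$
\xi=-\mathcal T_v/\mathcal T_\mu,\qquad \beta_{\mathcal T}=\xi_v+2\xi\xi_\mu-\xi_{\mu\mu}.
$$

Thus $\beta_{\mathcal T}=0$ is Burgers' equation for the local risk aversion $\xi$.

**Proposition 1 (Local test).** *Suppose $X$ has a density that is continuous and positive near a point where $\Delta=0$, $\sigma>1$, and $\beta_{\mathcal T}\ne0$. Then a deterministic rule dominates the oracle on all of $\mathbb R$.*

On normal laws, CVaR and quantiles below the median have the form $\mu-k\sigma$ with $k>0$. Then $\beta_{\mathcal T}=-k/\sigma^3$, which never vanishes.

For these criteria, all three sources of heterogeneity are needed. Suppose the covariates are bounded and the oracle uses both treatments.

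- If $Z$ is constant, the oracle maximizes $\mathbb P(Y>Z-k)$.
- If $\sigma$ is constant, it maximizes $K_\lambda$ with $\lambda=-2k/(1+\sigma)$.
- If $\mu-Z=\delta$ is constant, it maximizes $K_\lambda$ with $\lambda=-2k/(2+\delta/k)$.

In each case the oracle is undominated.

**Proposition 2 (Gaussian worst case).** *Let $\mathcal T=\mu-k\sigma$ with $k>0$, and fix $0<\sigma_0<\sigma_1$. Consider all models in which both arms are conditionally normal, with standard deviations in $[\sigma_0,\sigma_1]$ and conditional means having all exponential moments. The supremum of the shifts $c$ in (3) is*

$$
c_*=\frac{k(\sigma_1-\sigma_0)^2}{4(\sigma_0+\sigma_1)}.
$$

For $\mathrm{CVaR}_{0.1}$ and standard deviations between 1 and 3, this is about $0.44$. Both propositions are proved in Appendix A.3.

## 5 Discussion

The conditional oracle need not represent a tradeoff between parts of the population distribution. Generically, all parts can be improved at once, and a distribution-first fit contains the information needed to do so.

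The improvement has a cost for individuals. Patients near the boundary lose $O(t)$ in their own score, and the correction depends on the population. Whether that is acceptable is a clinical judgment, for which Theorem 1 supplies the exchange rate.

Our results also have limits. Genericity does not imply that $\mathcal E$ is large in a given trial. Theorem 3 is asymptotic for a fixed model, and the corrected rule may itself be dominated. Inference on $\mathcal E$ from trial data remains open.

## A Additional theoretical details

### A.1 Verification of the criterion condition

**Proposition 3.** *The quantile, CVaR, and CPT criteria of Section 2.1 satisfy Assumption 2 and are not of expected-utility type.*

*Proof.* Apply the implicit function theorem to $F(q)=\tau$. The quantile $q$ is $C^1$ on $\mathcal D$ and analytic on $\mathcal D_d$, and $m_F$ is a point mass of size $1/F'(q)$ at $q$.

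CVaR equals $q-\alpha^{-1}\int_0^qF$, where $q=F^{-1}(\alpha)$. It has the same regularity, with $m_F(dy)=\alpha^{-1}\mathbf 1\{y<q\}dy$. For both criteria, different values of $q$ give nonproportional measures.

For CPT, fix $F\in\mathcal D$. Let $\varphi$ be complex-valued, zero at the endpoints, and small in $C^1$. Then $(F+\varphi)/F$ and $(1-F-\varphi)/(1-F)$ are uniformly within $1/2$ of one. Consequently $(F+\varphi)^\gamma+(1-F-\varphi)^\gamma$ has real part bounded below by a positive constant. The integrands are therefore uniformly bounded and holomorphic in $\varphi$, so $\mathcal T$ is analytic near $F$. The density of $m_F$ with respect to $du_0$ is $w'_{\gamma_-}(F)$ below $r_0$ and $w'_{\gamma_+}(1-F)$ above it.

With $z=(1-s)/s$, the derivative $w_\gamma'(s)$ has the sign of $\gamma-1+\gamma z^\gamma+z^{\gamma-1}$. This is at least $\gamma$ for $z\le1$, and it exceeds $2\gamma-1\ge0$ for $z\ge1$. Hence $m_F$ is positive.

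Finally, $w'_{\gamma_+}$ is not constant. We can therefore choose $F,G\in\mathcal D$ that agree near 1 while $w'_{\gamma_+}(1-F)\ne w'_{\gamma_+}(1-G)$ at some point of $(r_0,1)$. Then $m_F$ and $m_G$ are not proportional. ∎

### A.2 Proofs of the main theoretical results

We begin with the effect of moving the decision boundary. Lemmas 1 and 2 use Assumptions 1–3.

**Lemma 1 (Boundary limits).** *Let $t\downarrow0$, and let measurable functions $g_t,\phi_t$ converge uniformly on $\mathcal X$ to continuous functions $g,\phi$. For $\pi_t=\mathbf 1\{\Delta+tg_t>0\}$,*

$$
t^{-1}\mathbb E[(\pi_t-\pi_{\mathcal T})\phi_t]\to\int g\phi\,d\omega,
\qquad t^{-2}\mathcal R(\pi_t)\to\frac12\int g^2\,d\omega.
$$

*Proof.* By the chain rule, $\Delta$ is $C^1$. Extend it to a $C^1$ function near $\mathcal X$, and extend $f_X$ by zero. Cover its zeros in $\mathcal X$ by finitely many charts with $\Delta$ as one coordinate, and take a partition of unity. The two rules differ only where $|\Delta|\le t\|g_t\|_\infty$, and these charts cover that region for small $t$.

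Substitute $\Delta=ts$. The range of $s$ is bounded. Zeros on $\partial\mathcal X$ have zero surface measure by Assumption 3. Dominated convergence gives the limits

$$
\iint I(s,x)\phi(x)\,ds\,\omega(dx)\qquad\text{and}\qquad-\iint sI(s,x)\,ds\,\omega(dx),
$$

where $I(s,x)=\mathbf 1\{s+g(x)>0\}-\mathbf 1\{s>0\}$. Now use $\int I\,ds=g$ and $-\int sI\,ds=g^2/2$. ∎

**Lemma 2 (Optimal direction).** *Let $\nu$ attain (1), let $g(x)=\langle b_x,\nu\rangle$, and let $g_t\to g$ uniformly. Then $\Gamma(\pi_t)/t\to\mathcal E$ and $\mathcal R(\pi_t)/t^2\to\mathcal E/2$.*

*Proof.* Mixing $\nu$ with a point mass at $y$ cannot decrease (1). Differentiating in the mixing weight gives

$$
\int g(x)b_x(y)\,\omega(dx)\ge\mathcal E\qquad\text{for all }y\in[0,1].
$$

The $\nu$-average of the left side is $\mathcal E$, so its minimum is $\mathcal E$. Apply Lemma 1 with $\phi_t(x)=b_x(y_t)$ along arbitrary convergent sequences $y_t$. This shows that $t^{-1}\mathbb E[(\pi_t-\pi_{\mathcal T})b_X(y)]$ converges to the left side uniformly in $y$, which proves the first claim. The second is immediate from Lemma 1. ∎

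**Proof of Theorem 1.** Take $g_t=g$ as in Lemma 2. For any $\pi$ with $\mathcal R(\pi)\le\varepsilon$,

$$
t\Gamma(\pi)-\varepsilon
\le\mathbb E[(\pi-\pi_{\mathcal T})(\Delta+tg)]
\le\mathbb E[(\pi_t-\pi_{\mathcal T})(\Delta+tg)]
=\tfrac12t^2\mathcal E+o(t^2).
$$

The first inequality averages over $\nu$, and the second holds pointwise in $X$. The remainder does not depend on $\pi$. Taking $t=C\sqrt\varepsilon$ bounds the limit superior of $\sup_\pi\Gamma(\pi)/\sqrt\varepsilon$ by $1/C+C\mathcal E/2$. The infimum over $C>0$ is $\sqrt{2\mathcal E}$.

For the lower bound, use $\pi_{\mathcal T}$ if $\mathcal E=0$. Otherwise apply Lemma 2 with $t=(1-\eta)\sqrt{2\varepsilon/\mathcal E}$, and let $\eta\downarrow0$. ∎

For genericity, we show that no linear constraint holds on all nearby ties. Let $\mathcal V_d$ be the $d$-dimensional space of polynomials of degree at most $d+1$ that vanish at 0 and 1. It contains $h$ and is the tangent space of $\mathcal D_d$. Call $(F,G)\in\mathcal D_d^2$ a *tie* if $\mathcal T(F)=\mathcal T(G)$.

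**Lemma 3 (Perturbing ties).** *Suppose $\mathcal T$ satisfies Assumption 2 and is not of expected-utility type. For all large $d$, every tie $(F,G)$, and every nonzero linear functional $\ell$ on $\mathcal V_d$, there are ties $(F_1,G_1)$ arbitrarily close to $(F,G)$ with $\ell(G_1-F_1)\ne0$.*

*Proof.* Two of the functionals $\mathcal T'(\cdot)$ are linearly independent, as witnessed by a nonzero $2\times2$ determinant. Approximate the two laws and the two test functions by polynomials in $C^1$. By continuity, for all large $d$ the restrictions $\mathcal T'(F)|_{\mathcal V_d}$, for $F\in\mathcal D_d$, are not all proportional.

Suppose the conclusion fails for such a $d$. Since $\mathcal T'(G)h<0$, the implicit function theorem gives a $C^1$ function $s$ near $F$ with $s(F)=0$ and

$$
\mathcal T\{G+s(F_1)h\}=\mathcal T(F_1).
$$

Its derivative $s'(F_1)$ is a nonzero scalar multiple of $\mathcal T'(F_1)|_{\mathcal V_d}$. By supposition, $\ell(G-F_1)+s(F_1)\ell(h)=0$ for $F_1$ near $F$. Differentiating gives $\ell=\ell(h)s'(F_1)$.

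Thus $\mathcal T'(F_1)$ vanishes on $\ker\ell$ for all $F_1$ near $F$. By analyticity, this holds throughout the convex set $\mathcal D_d$. All the restricted derivatives are then proportional to $\ell$, a contradiction. ∎

**Proof of Theorem 2.** (a) Let every $m_F$ be a positive multiple of $m$. Integration along a segment shows that $\Delta(x)$ has the sign of $\int\{F_-(y\mid x)-F_+(y\mid x)\}\,m(dy)$. Hence $\int(F^{\pi_{\mathcal T}}-F^\pi)\,dm\le0$ for every $\pi$, which excludes domination.

(b) The contrast $\Delta\in C^1(\mathcal X)$ depends continuously on the model, so Assumption 3 is an open condition. Under it, $\omega$ has full support in $\mathcal B$. Therefore

$$
\mathcal E=0\iff\text{some probability measure }\nu\text{ satisfies }\langle b_x,\nu\rangle=0\text{ for all }x\in\mathcal B.
\tag{4}
$$

*Openness.* Suppose regular models with zero energy converge to a regular model. Let $\nu$ be a weak limit point of their measures in (4). The limiting contrast changes sign near each $x\in\mathcal B$, so $x$ is a limit of boundary points of the approximating models. The benefit curves converge uniformly, which gives $\langle b_x,\nu\rangle=0$. The limit therefore has zero energy.

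*Density.* Approximate both conditional densities in $C^r$ by polynomials in $(x,y)$, adding polynomials in $x$ to restore their integrals to one. Next replace $F_+$ by $F_+-\eta h$. The resulting contrast is analytic in $(x,\eta)$ near $\mathcal X\times\{0\}$ and has positive $\eta$-derivative. By the parametric form of Sard's theorem, Assumption 3 holds for almost every small $\eta$.

We may therefore start from a regular model whose conditional laws all lie in $\mathcal D_d$, with $d$ large enough for Lemma 3. Since $p\ge2$, the set $\mathcal B$ is a nonempty manifold of positive dimension. Choose distinct points $x_1,\dots,x_d\in\mathcal B$.

For $i=1,\dots,d$, choose a nonzero $\ell$ that vanishes on all previously chosen differences $G_j-F_j$. Lemma 3 gives a tie $(F_i,G_i)$ arbitrarily close to $(F_+(\cdot\mid x_i),F_-(\cdot\mid x_i))$ with $\ell(G_i-F_i)\ne0$. The differences $G_i-F_i$ then form a basis of $\mathcal V_d$.

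Insert these ties into the model using fixed smooth bump functions with disjoint supports, the $i$th equal to one at $x_i$. The change is arbitrarily small in $C^r$, so the model remains regular, and each $x_i$ remains in $\mathcal B$. Since $h\in\mathcal V_d$, the constant function 1 is now a linear combination of the $b_{x_i}$. No probability measure satisfies (4), so $\mathcal E>0$.

(c) Consider the models with $\Delta(0)<0<\Delta(1)$ and, for some $c>0$,

$$
\partial_xF_+\le-ch,\qquad\partial_xF_-\ge ch.
$$

This set contains $F_\pm(y\mid x)=y\mp(x-\frac12)h(y)$. It is open, because a function $\varphi$ vanishing at 0 and 1 satisfies $|\varphi|\le2\|\varphi'\|_\infty h$.

In such a model, $\Delta$ is strictly increasing and has a unique zero $x_0$. By strict monotonicity of $\mathcal T$, the two CDFs at $x_0$ must agree at some $y_0\in(0,1)$. Then $F_-(y_0\mid x)-F_+(y_0\mid x)$ has the sign of $x-x_0$, as does $\Delta(x)$. The oracle minimizes $F^\pi(y_0)$ and is undominated. ∎

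**Proof of Theorem 3.** Write $t=t_n$. Let $\widehat\omega_n$ put mass $1/(2nt)$ on each $X_i$ with $|\widehat\Delta(X_i)|\le t$. For continuous $\phi\ge0$ and fixed $c>0$, consider

$$
\frac1{2nt}\sum_i\mathbf 1\{|\Delta(X_i)|\le ct\}\phi(X_i).
$$

By Lemma 1 with $g=\pm c$, its mean tends to $c\int\phi\,d\omega$ and its variance is $O(1/(nt))$. Since $e_n=o_{\mathbb P}(t)$, with probability tending to one $\int\phi\,d\widehat\omega_n$ lies between these sums for $c=1-\eta$ and $c=1+\eta$. Letting $\eta\downarrow0$ shows that $\widehat\omega_n\to\omega$ weakly in probability.

On $\mathcal G$ we have $h\ge1/(2J)$. Hence $|\widehat b_x-b_x|\le4J\delta_n=o_{\mathbb P}(1)$ there, uniformly in $x$.

Every subsequence has a further subsequence along which these two convergences and $e_n/t\to0$ hold almost surely. Fix a sample point where they hold, and pass to any subsequence on which $\widehat\nu$ converges weakly to some $\nu$. By uniform continuity of $b$,

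$$
\langle\widehat b_x,\widehat\nu\rangle\to\langle b_x,\nu\rangle\qquad\text{uniformly in }x.
$$

The objective in Step 2, divided by $2nt$, therefore converges to $\int\langle b_x,\nu\rangle^2d\omega$. The same argument applies to any fixed competitor rounded to the grid. It follows that $\nu$ attains (1).

Finally, $\widehat\pi=\mathbf 1\{\Delta+tg_t>0\}$, where

$$
g_t(x)=\frac{\widehat\Delta(x)-\Delta(x)}t+\langle\widehat b_x,\widehat\nu\rangle\to\langle b_x,\nu\rangle
$$

uniformly. Lemma 2 gives both limits. They do not depend on the subsequences chosen, so they hold in probability along the full sequence. ∎

The lower bound in Theorem 4 combines finitely many patient types at different baselines. The next lemma supplies their proportions by Pólya's binomial multiplier argument [13].

**Lemma 4 (Positive combinations).** *Let $\{D_i\}$ be a finite family of real polynomials with $\max_iD_i(z)>0$ for every $z>0$. Suppose some $D_i$ has positive leading coefficient, and some has positive lowest-order nonzero coefficient. Then there are Laurent polynomials $P_i$ with nonnegative coefficients, not all zero, such that $\sum_iP_iD_i$ has nonnegative coefficients.*

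*Proof.* Let $d$ bound the degrees. By appending multiples of the $D_i$ by integer powers of $z$, we may assume that the family contains a polynomial with positive constant term and one with positive coefficient of $z^d$. All degrees remain at most $d$. Write $D_i(z)=\sum_kD_{ik}z^k$, and set

$$
\widetilde D_i(s)=\sum_{k=0}^dD_{ik}s^k(1-s)^{d-k},\qquad\chi_i=(\widetilde D_i)_+.
$$

At each $s\in[0,1]$ some $\widetilde D_i(s)$ is positive. Hence $\sum_i\chi_i\widetilde D_i$ has a positive minimum on $[0,1]$.

Take $P_i(z)=\sum_{j=0}^N\binom Nj\chi_i(j/N)z^j$. For $0\le l\le N+d$, the coefficient of $z^l$ in $\sum_iP_iD_i$, divided by $\binom{N+d}l$, equals

$$
\sum_{i,k}D_{ik}\,\chi_i\!\left(\frac{l-k}N\right)\frac{(l)_k\,(N+d-l)_{d-k}}{(N+d)_d}.
$$

Here $(l)_k$ is a falling factorial, so terms with $l-k\notin[0,N]$ vanish. With $s=l/(N+d)$, this expression is $\sum_i\chi_i(s)\widetilde D_i(s)+O(1/N)$, uniformly in $l$. It is positive for large $N$. ∎

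**Proof of Theorem 4.** Denote the inner supremum by $H_\lambda$. It is lower semicontinuous in $\lambda$, so its minimum is attained.

*Upper bound.* The functional $K_\lambda$ is monotone and translation equivariant. It also satisfies the tower identity $K_\lambda(Y)=K_\lambda\{K_\lambda(Y\mid X)\}$. At almost every $x$, the conditional $K_\lambda$ of either arm, and hence of any mixture of the arms, exceeds that of the oracle arm by at most $H_\lambda$. Thus (3) implies

$$
c\le K_\lambda(F^\pi)-K_\lambda(F^{\pi_{\mathcal T}})\le H_\lambda.
$$

*Lower bound.* Let $c,\eta>0$ satisfy $c+2\eta<\min_\lambda H_\lambda$. By compactness of $[-\infty,\infty]$, there are finitely many pairs with $\mathcal T(F_i)>\mathcal T(G_i)$ and

$$
\max_i\{K_\lambda(G_i)-K_\lambda(F_i)\}>c+2\eta\qquad\text{for every }\lambda.
$$

Take $U_i\sim F_i$ and $V_i\sim G_i$, and put $U_i^\sharp=\lceil(U_i+c)/\eta\rceil$ and $V_i^\flat=\lfloor V_i/\eta\rfloor$. For every $\lambda$, some $i$ satisfies $K_\lambda(\eta V_i^\flat)>K_\lambda(\eta U_i^\sharp)$. Define

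$$
D_i(z)=\sum_{k\ge0}\{\mathbb P(V_i^\flat>k)-\mathbb P(U_i^\sharp>k)\}z^k
=\frac{\mathbb Ez^{V_i^\flat}-\mathbb Ez^{U_i^\sharp}}{z-1}.
$$

For finite $\lambda$, the preceding inequality says that $D_i(e^{\lambda\eta})>0$. For $\lambda=+\infty$ it gives a positive leading coefficient. For $\lambda=-\infty$ it gives a positive lowest-order nonzero coefficient. Let $P_i(z)=\sum_jP_{ij}z^j$ be supplied by Lemma 4.

Let $X=(i,j)$ have probability proportional to $P_{ij}$. Set $Z=\eta j$, $U(+)\sim F_i$, and $U(-)\sim G_i$. Every patient strictly prefers $+$.

Since $\sum_iP_iD_i$ has nonnegative coefficients, the population survival function of $j+V_i^\flat$ is everywhere at least that of $j+U_i^\sharp$. In the stochastic order on population laws, this gives

$$
Y(-)\ \ge_{\rm st}\ \eta(j+V_i^\flat)\ \ge_{\rm st}\ \eta(j+U_i^\sharp)\ \ge_{\rm st}\ Y(+)+c.
$$

Thus $\pi\equiv0$ satisfies (3).

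*Quantiles.* Write $\delta_y$ for a point mass, and let $\kappa(\lambda)=K_\lambda\{\tau\delta_0+(1-\tau)\delta_1\}$. The pairs $(F,G)$ given by

$$
\big(\delta_\eta,\ \tau\delta_0+(1-\tau)\delta_1\big)
\quad\text{and}\quad
\big((\tau-\eta)\delta_0+(1-\tau+\eta)\delta_1,\ \delta_{1-\eta}\big)
$$

both satisfy $\mathcal T(F)>\mathcal T(G)$. Letting $\eta\downarrow0$ gives $H_\lambda\ge\max\{\kappa(\lambda),1-\kappa(\lambda)\}\ge1/2$.

Conversely, choose a finite $\lambda$ with $\kappa(\lambda)=1/2$. If $\mathcal T(F)>\mathcal T(G)=q$, stochastic ordering gives

$$
K_\lambda(G)-K_\lambda(F)\le K_\lambda\{\tau\delta_q+(1-\tau)\delta_1\}-K_\lambda\{\tau\delta_0+(1-\tau)\delta_q\}.
$$

For $\lambda=0$, the right side is affine in $q$. Otherwise it is a multiple of the logarithm of a fractional linear function of $e^{\lambda q}$. In both cases it is monotone in $q$, and it equals $1/2$ at $q=0$ and $q=1$. Hence $H_\lambda\le1/2$. ∎

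### A.3 Gaussian guarantees

**Proof of Proposition 1.** Write $\theta=(\mu,v)$, and let $(z_0,\theta_0)$ be the given point. Let $f$ be the density of $(Z,\theta)$. For $\theta$ near $\theta_0$, the oracle assigns $+$ exactly when $Z<\zeta(\theta)$, where the smooth function $\zeta$ solves $\mathcal T(\zeta,1/2)=\mathcal T(\theta)$. The operator $L=\partial_v+\xi\partial_\mu$ annihilates $\mathcal T$, and hence every smooth function of $\zeta$.

Let $S_y(\theta)=\Phi\{(\mu-y)/\sqrt{2v}\}$ be the normal survival function, and let $n_y=\partial_\mu S_y$ be the corresponding density. Both are annihilated by $\partial_v-\partial_\mu^2$. Thus $LS_y=\partial_\mu n_y+\xi n_y$, and

$$
(\partial_v-\partial_\mu^2)LS_y
=(\xi_v-\xi_{\mu\mu})n_y-2\xi_\mu\partial_\mu n_y
=\beta_{\mathcal T}n_y-2\xi_\mu LS_y.
$$

Near $\theta_0$, the operator $\mathcal A=\beta_{\mathcal T}^{-1}(\partial_v-\partial_\mu^2+2\xi_\mu)L$ therefore satisfies

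$$
\mathcal AS_y=n_y,\qquad\mathcal A\,\Phi(\zeta-y)=0.
$$

Choose a nonzero smooth $\psi\ge0$ with small compact support near $\theta_0$, on which $\sigma\ge s>1$. Put $g=\mathcal A^*\psi$, where $\mathcal A^*$ is the formal adjoint. Integration by parts gives, for every $y$,

$$
\int g(\theta)\{S_y(\theta)-\Phi(\zeta(\theta)-y)\}\,d\theta=\int\psi\,n_y\,d\theta=:W(y)>0.
$$

For small $t>0$, define $\zeta_t$ on the support of $\psi$ by $\int_\zeta^{\zeta_t}f(z,\theta)\,dz=tg(\theta)$. Since $f$ is locally bounded below, $|\zeta_t-\zeta|\le Ct$. Let $\pi$ use the threshold $\zeta_t$ on this support and agree with the oracle elsewhere. Then

$$
\begin{aligned}
F^{\pi_{\mathcal T}}(y)-F^\pi(y)
&=\int\!\!\int_\zeta^{\zeta_t}\{S_y(\theta)-\Phi(z-y)\}f(z,\theta)\,dz\,d\theta\\
&\ge tW(y)-C't^2\sup_{|z-z_0|\le1}\Phi'(z-y).
\end{aligned}
$$

The function $W$ is a positive mixture of normal densities with bounded means and standard deviations at least $s>1$. The supremum is therefore at most a constant times $W(y)$, uniformly on $\mathbb R$. For small $t$, the difference is positive at every $y$. ∎

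**Proof of Proposition 2.** Put $\sigma_*=(\sigma_0+\sigma_1)/2$ and $b=k/(2\sigma_*)$. For $\lambda=-2b$,

$$
K_\lambda\{N(\mu,\sigma^2)\}=(\mu-k\sigma)+b\sigma_*^2-b(\sigma-\sigma_*)^2.
$$

On $[\sigma_0,\sigma_1]$ we have $0\le b(\sigma-\sigma_*)^2\le c_*$. The conditional $K_\lambda$ of either arm thus exceeds that of the oracle arm by at most $c_*$. The tower argument in the proof of Theorem 4 gives $c\le c_*$.

For the lower bound, let $v_0=\sigma_*^2-\sigma_0^2$ and $v_1=\sigma_1^2-\sigma_*^2$. Take $V$ uniform on $[\sigma_1^2,\sigma_1^2+v_0+v_1)$. Set $\sigma_+=\sigma_0$ if $V<\sigma_1^2+v_1$, and $\sigma_+=\sigma_1$ otherwise. For $\eta>0$, define

$$
\sigma_-=\sigma_*,\qquad\mu_+\mid V\sim N(bV,V-\sigma_+^2),\qquad\mu_-=\mu_++k(\sigma_*-\sigma_+)-\eta.
$$

Let $X=(V,\mu_+)$ and $Y(a)\mid X\sim N(\mu_a,\sigma_a^2)$. Then $\Delta\equiv\eta$, so the oracle always assigns $+$.

The variable $V'=V+\sigma_*^2-\sigma_+^2$ is a cyclic shift of $V$ by $v_0$ within its interval, so it has the same law as $V$. Moreover,

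$$
bV+k(\sigma_*-\sigma_+)=bV'+b(\sigma_*-\sigma_+)^2=bV'+c_*.
$$

Given $V$, we therefore have $Y(+)\sim N(bV,V)$ and $Y(-)\sim N(bV'+c_*-\eta,V')$. In the population, $Y(-)$ has exactly the law of $Y(+)+c_*-\eta$. Letting $\eta\downarrow0$ completes the proof. ∎
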